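\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{prob}{Problem}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\title{Limits of Scale Control by Diagonal Gains in Planar Formations\\
with Only Shape Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
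\maketitle

\begin{abstract}
This paper studies how far the final size of a planar formation can be steered
when only its shape is prescribed and only the positive diagonal gain of a
gradient law may be chosen. Huang, Yu and Wu asserted that, for their law, a
constant gain reaches every size. For every infinitesimally rigid target with
distinct agents, we prove that constant gains reach only a bounded set of sizes
from each initial state. Near the target there is a geometric dichotomy. If no
three agents of the target are collinear and no two segments joining its agents
are perpendicular, then an initial shape error $\eps$ lets the size change by
only $O(\eps)$, however unequal or time-varying the gains are. For all other
targets, a fixed change of size requires a ratio of order at least $\eps^{-2}$
between the largest and the smallest gain. This order is attained: for a
suitable initial orientation and a generic error direction, a constant gain
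reaches any given smaller size once $\eps$ is small. Finally, for four agents
forming half of a regular hexagon, finitely many switches of the gain reach
every size from every state that is near the target shape but not in it. The
results other than this example hold for all nondegenerate homogeneous shape
potentials of degree greater than two.
\end{abstract}

\section{Introduction}

A team of vehicles that carries a load, surveys a region or locates an emitter
often needs a definite shape, while its best size depends on the task. Control
laws that leave the size free have been built from angles \cite{Jing} and from
ratios of distances \cite{Cao}. When the size is to be commanded, the usual
methods add a mechanism for that purpose, such as leaders that know the desired
size or motion \cite{Coogan,Zhao,He} or designed mismatches in the prescribed
distances \cite{Marina}.

Huang, Yu and Wu \cite{HYW} proposed a more economical method. Their agents
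descend a potential that vanishes on every similar copy of the target, and the
final size is selected by multiplying the gradient by a constant positive
diagonal matrix. Theorem~5.4 of \cite{HYW} asserts that any copy of the target
can be reached in this way from an initial state near the desired shape. Its
proof takes the velocity of the weighted system to be the gain times the
velocity of the unweighted system. These velocities are evaluated on different
trajectories, so the argument does not decide which sizes can be reached. To
our knowledge, the question has not been settled in later work.

There is related work on linear problems. Weighted least-squares projections
are bounded uniformly over positive diagonal weights \cite{Stewart,Todd}, and
they are convex combinations of finitely many interpolation maps \cite{BT}.
Projections onto finitely many affine subspaces, applied in any order, have
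bounded orbits \cite{Meshulam}; see \cite{Bauschke} for polyhedra. For linear
subspaces of a Euclidean space the displacements are also summable \cite{GT}.
These results suggest that diagonal gains cannot turn a small shape error into
a large change of size. However, the potential of \cite{HYW} is not quadratic,
and a Hessian that varies along a manifold of minima can produce a second-order
drift along that manifold. This effect is known for stochastic gradient
descent, where noise sustains it \cite{LWA}.

This paper shows that a diagonal gain can sustain such a drift precisely when
the target has three collinear agents or two perpendicular segments. The
segments need not be edges of the underlying graph. For the law of \cite{HYW}
and an infinitesimally rigid target with distinct agents, we prove that a small
initial error $\eps$ and a gain ratio $K$ change the size by
$O(\eps+K\eps^2)$, provided $K\eps^2$ is small. The second term is attained for
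the targets just described and is absent for all others. We also prove that
constant gains never reach all sizes, so the assertion of \cite{HYW} fails at
every initial state. On the other hand, we construct a minimally rigid
formation for which switched gains do reach all sizes from every nearby state
outside the target shape.

The paper is arranged as follows. Section~2 fixes the notation and the class of
potentials. Section~3 states the problem and divides the targets into two
classes. Section~4 proves the lower bounds, which hold for arbitrary gains.
Time-invariant gains are treated in Section~5, and the construction with
time-varying gains is given in Section~6. Section~7 contains examples and
Section~8 concludes.

\section{Preliminary}

The plane is identified with $\CC$. A configuration of $n\ge3$ agents is a
vector $z\in\CC^n=\RR^{2n}$ with entries $z_j=x_j+\ii y_j$, and
$\ip{\cdot}{\cdot}$ is the real inner product. A \emph{coordinate} is one of the
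$2n$ real variables $x_j,y_j$. For a set $F$ of coordinates, $z_F$ is the
restriction of $z$ to $F$, and $F^c$ is the complement of $F$. The letters $C$
and $\kappa$ denote positive constants that may change from line to line. They
never depend on the gain or on the magnitude $\eps$ of the initial error.

\begin{assum}\label{as:p}
The target $p\in\CC^n$ consists of distinct points that are not all collinear.
It is translated so that $\sum_jp_j=0$.
\end{assum}

Let $\one=(1,\dots,1)$ and $\M=\{cp+b\one:\ c,b\in\CC\}$. The points of $\M$
with $c\ne0$ are the directly similar copies of $p$. Each configuration has a
unique decomposition
\[
 z=cp+b\one+\xi,\qquad \xi\in\M^\perp ,
\]
in which $c=c(z)$ and $\xi=\xi(z)$ are linear in $z$. We call $|c|$ the
\emph{size} and $\|\xi\|$ the \emph{shape error}. Both $\M$ and $\M^\perp$ are
complex subspaces.

\begin{assum}\label{as:V}
The potential $V\ge0$ is smooth on an open set $\D\ni p$. The set $\D$ is
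invariant under the maps $z\mapsto az+b\one$ with $a\ne0$, and contains no
multiple of $\one$. For some real number $q$, called the \emph{degree},
\[
 V(az+b\one)=|a|^qV(z).
\]
Moreover $V(p)=0$, and the Hessian of $V$ at $p$ is positive definite on
$\M^\perp$.
\end{assum}

Both assumptions are in force throughout. Write $g=\nabla V$ and
$H(c)=\nabla^2V(cp)$. The kernel of $H(c)$ is $\M$, and $H(c)^{-1}$ denotes its
inverse on $\M^\perp$. Since $V(z)=|c|^qV(p+\xi/c)$, for all small $\delta>0$ we
have
\begin{equation}\label{eq:cone}
 V(z)\asymp |c|^{q-2}\|\xi\|^2\qquad\text{when } c\neq0,\ \|\xi\|\le\delta|c| .
\end{equation}
When $c$ lies in a compact subset of $\CC\setminus\{0\}$ and $\xi$ is small,
Taylor's formula gives
\begin{equation}\label{eq:taylor}
 g=H(c)\xi+O(\|\xi\|^2),\qquad \|g\|\asymp\|\xi\|\asymp\sqrt V .
\end{equation}

The main example is the potential of \cite{HYW}. Let $G$ be a graph on the
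agents. Let $r(z)$ have the entry $\frac12|z_j-z_k|^2$ for each edge $jk$, let
$R(z)=Dr(z)$ be the rigidity matrix, and let $\bar S=2r(p)$. The scale function
of \cite{HYW} is the value of $s$ that minimizes $\|R^T(r-s\bar S)\|$. Thus
\begin{equation}\label{eq:HYW}
 s(z)=\frac{\bar S^TRR^Tr}{s_D},\qquad s_D=\|R^T\bar S\|^2,\qquad
 V(z)=\tfrac12\|r(z)-s(z)\bar S\|^2 ,
\end{equation}
on $\D=\{s_D>0\}$. A copy of $p$ of size $\lambda$ has scale $s=\lambda^2/2$.
Recall that $(G,p)$ is \emph{infinitesimally rigid} if $\ker R(p)$ is the real
span of $\one$, $\ii\one$ and $\ii p$.

\begin{lem}\label{lem:HYW}
If $(G,p)$ is infinitesimally rigid, then the potential \eqref{eq:HYW}
satisfies Assumption~\ref{as:V} with $q=4$. With $\nu=R(p)R(p)^T\bar S$ and
$d=R(p)\zeta$, its Hessian is given by
\begin{equation}\label{eq:hess}
 \ip{H(1)\zeta}{\zeta}=\Big\|d-\frac{\nu^Td}{\nu^T\bar S}\,\bar S\Big\|^2 .
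\end{equation}
\end{lem}

\begin{proof}
Since $R(p)p=\bar S$, we have $R(p)^T\bar S\ne0$, so $p\in\D$. The map
$z\mapsto az+b\one$ multiplies $r$, $RR^T$ and $s$ by $|a|^2$, which gives
$q=4$. From $s-\frac12=\bar S^TRR^T(r-\frac12\bar S)/s_D$ we get $V(p)=0$ and
$Ds(p)\zeta=\nu^Td/\nu^T\bar S$, and hence \eqref{eq:hess}. This form vanishes
exactly when $d\in\RR\bar S$, that is, when $\zeta\in\RR p+\ker R(p)=\M$.
\end{proof}

Sums of squared errors in angles or in ratios of distances satisfy
Assumption~\ref{as:V} with $q=0$, provided that the chosen constraints
determine the shape to first order.

We shall use the following classical formula for weighted projections.

\begin{lem}[\cite{BT}]\label{lem:jacobi}
Let $X$ be a real $2n\times4$ matrix of rank four and let $D$ be a positive
diagonal matrix. For each set $F$ of four rows with $\det X_F\ne0$, put
$T_F\zeta=XX_F^{-1}\zeta_F$. Then
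\[
 X(X^TDX)^{-1}X^TD=\sum_F\theta_FT_F ,
\]
where the weights $\theta_F$ sum to one and are proportional to
$(\det X_F)^2\prod_{j\in F}D_{jj}$. In particular, these projections are
bounded uniformly in $D$.
\end{lem}

\section{Control gains and reachable sizes}

We consider the formation system
\begin{equation}\label{eq:sys}
 \dot z=-\Pi(t)\nabla V(z),\qquad \Pi(t)=\mathrm{diag}(a_1(t),\dots,a_{2n}(t)).
\end{equation}
A \emph{gain} is a piecewise continuous $\Pi$ whose diagonal entries are
bounded below by a positive constant. Its \emph{ratio} is
$\sup_t\max_{j,k}a_j(t)/a_k(t)$. It is \emph{agentwise} if the two coordinates
of each agent always have the same entry. By a change of time we may assume,
when convenient, that $\min_ja_j(t)=1$.

A size $\lambda>0$ is \emph{reached} from $z_0$ if the solution exists in $\D$
for all $t\ge0$ and converges to a point of $\M$ of size $\lambda$. The weighted
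law of \cite{HYW} is \eqref{eq:sys} for the potential \eqref{eq:HYW},
multiplied by the positive scalar $s_D^2$. This factor only reparametrizes
time and does not affect the sizes that are reached.

An \emph{$\eps$-state} is a configuration $c_0p+\xi_0$ with $|c_0|=1$,
$\xi_0\in\M^\perp$ and $\|\xi_0\|=\eps$. Translations and dilations map
solutions to solutions up to a change of time, so this normalization loses
nothing. The orientation $c_0$ must be kept, because $\Pi$ refers to fixed
axes.

\begin{prob}
Determine which sizes can be reached from an $\eps$-state, and how large the
ratio of the gain must be to reach them.
\end{prob}

We first record a standard stability fact.

\begin{lem}\label{lem:basic}
Let $c(z_0)$ range over a compact subset of $\CC\setminus\{0\}$, and let the
gain have ratio at most $K$. If $K\|\xi(z_0)\|$ is small enough, the solution
converges to a point of $\M$ and has length at most $CK\|\xi(z_0)\|$.

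Consequently, if a solution with a constant gain converges to a point of $\M$
of positive size, then so do the solutions with nearby initial states and
nearby constant gains. They depend continuously on these data, uniformly in
$t\ge0$.
\end{lem}

\begin{proof}
With $1\le a_j\le K$ we have $-\dot V\ge\|g\|^2\ge\|g\|\,\|\dot z\|/K$. By
\eqref{eq:taylor}, this gives $\dot V\le-\kappa V$ and
$\|\dot z\|\le-CK\frac{d}{dt}\sqrt V$. The resulting length bound keeps the
solution in the region where \eqref{eq:taylor} holds. For the second
statement, use continuous dependence on a long finite interval and the length
bound afterwards.
\end{proof}

The answer to the problem depends on the following property of the target.

\begin{defn}
The target $p$ is \emph{special} if three of its points are collinear, or if
two segments $p_jp_k$ and $p_lp_m$ are perpendicular. The two segments may
share an endpoint. Otherwise $p$ is \emph{oblique}.
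\end{defn}

A set of coordinates is \emph{mixed} if it contains both an $x$-coordinate and
a $y$-coordinate. Let $\rho(F)$ be the rank of the restriction map
$\M\to\RR^F$. A \emph{drift pair} $(F,v)$ consists of a set $F$ of four
coordinates with $\rho(F)=3$ and a vector $v\in\M$ with $v_F=0$ and $|c(v)|=1$.

\begin{lem}\label{lem:rank}
If $p$ is oblique, then $\rho(F)=\min(|F|,4)$ for mixed $F$ and
$\rho(F)=\min(|F|,3)$ for all other $F$. If $p$ is special, then it has a drift
pair.
\end{lem}

\begin{proof}
Let $v=\gamma p+b\one$. If $v$ vanishes at $x_j$ and $x_k$, then
$\re\gamma(p_j-p_k)=0$. If it vanishes at $y_j$ and $y_k$, then
$\im\gamma(p_j-p_k)=0$. For oblique $p$, vanishing at three $x$-coordinates, at
three $y$-coordinates, or at two of each therefore forces $\gamma=0$. Hence
every mixed set of four coordinates has rank four. Every smaller set lies in
such a set, and every larger mixed set contains one. A set that is not mixed
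has rank at most three, since a translation vanishes on it.

If $p_j,p_k,p_l$ are collinear, take $F=\{y_j,y_k,y_l,x_j\}$. If $p_jp_k$ is
perpendicular to $p_lp_m$, take $F=\{y_j,y_k,x_l,x_m\}$. In both cases $v_F=0$
says that $\gamma(p_j-p_k)$ is real and determines $b$ from $\gamma$. These
vectors $v$ form a real line, which gives a drift pair.
\end{proof}

\section{Lower bounds under arbitrary gains}

\begin{thm}\label{thm:length}
There are $\eps_0,C>0$, depending only on $p$ and $V$, such that the following
statements hold for every $\eps$-state.
\begin{itemize}
\item[(i)] If the gain has ratio at most $K$ and $K\eps^2\le\eps_0$, then the
solution converges to a point of $\M$ and has length at most $C(\eps+K\eps^2)$.
\item[(ii)] Suppose that $p$ is oblique or that the gain is agentwise. If
$\eps\le\eps_0$, then the solution converges to a point of $\M$ and has length
at most $C\eps$, with no restriction on the ratio.
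\end{itemize}
\end{thm}

The proof needs a Lyapunov function that decreases in proportion to the
distance travelled, whatever the gains are. The next lemma supplies one. It is
a continuous-time, variable-coefficient counterpart of the summability theorem
of G\"unt\"urk and Thao \cite{GT}.

\begin{lem}\label{lem:lyap}
Let $f$ be a smooth vector-valued map that vanishes on a compact set $Z$. Near
$Z$, let $A(z)=[A_1\ \cdots\ A_m]$ be a smooth matrix, divided into column
blocks, with $A=Df+O(\|f\|)$. Suppose that for each $J\subseteq\{1,\dots,m\}$
the submatrix $A_J$ has constant rank. Then on a neighbourhood of $Z$ there is
a locally Lipschitz function $\Psi$, with $0\le\Psi\le C\|f\|$, such that
\[
 \dot\Psi\le-\|\dot z\|+C\|h\|\quad\text{almost everywhere}
\]
along every locally Lipschitz curve in that neighbourhood whose blocks satisfy
$\dot z_j=-a_j(t)A_j^Tf+h_j(t)$ with $a_j(t)\ge0$.
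\end{lem}

\begin{proof}
Put $\eta_j=A_j^Tf$. Let $P_J(z)$ be the orthogonal projection onto the range
of $A_J(z)$, and put $W_J=\|P_Jf\|$. By the rank hypothesis, $P_J$ is smooth and
the nonzero singular values of $A_J$ are bounded away from zero near $Z$. Hence
there is $C_1\geq1$ such that, for nonempty $J$,
\[
 C_1^{-1}\max_{j\in J}\|\eta_j\|\le W_J\le C_1\max_{j\in J}\|\eta_j\| .
\]
Fix $\beta>C_1^2$ and define
\[
 U_l=\min_{|J|\ge l}\beta^{-|J|}W_J,\qquad l=1,\dots,m .
\]
Consider a time at which the differential equation holds and all $W_J$ and
$U_l$ are differentiable along the curve. Relabel the blocks so that
$\|\eta_1\|\le\dots\le\|\eta_m\|$ at this time; this does not change the $U_l$.
Put $\sigma_j=a_j\|\eta_j\|$. We claim that
\begin{equation}\label{eq:Ul}
 \dot U_l\le-\kappa\sigma_l+C\sum_{j>l}\sigma_j+C\|h\|+C\|f\|\,\|\dot z\| .
\end{equation}

If $\eta_l=0$, then $\sigma_l=0$ and $U_l$ is at its minimum value zero. So
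$\dot U_l=0$ and \eqref{eq:Ul} holds.

Otherwise let $J$ attain the minimum in $U_l$. The function
$\beta^{-|J|}W_J-U_l$ is at its minimum, so $\dot U_l=\beta^{-|J|}\dot W_J$. The
set $J$ contains an index at least $l$, and so $W_J>0$. It also contains every
$j\le l$. Indeed, if such a $j$ were missing, then
$W_{J\cup\{j\}}\le C_1^2W_J<\beta W_J$, contrary to minimality. Minimality also
gives $W_J\le\beta^mW_{\{1,\dots,l\}}\le C\|\eta_l\|$. Now
\[
 \dot W_J=-\sum_j a_j\frac{\ip{A_j^TP_Jf}{\eta_j}}{W_J}
          +O(\|h\|+\|f\|\,\|\dot z\|).
\]
For $j\in J$ we have $A_j^TP_Jf=\eta_j$, so the $j$th term contributes
$-\sigma_j\|\eta_j\|/W_J\le0$. For $j=l$ this is at most $-\kappa\sigma_l$. Each
$j\notin J$ exceeds $l$ and contributes at most $C\sigma_j$. This proves
\eqref{eq:Ul}.

Choose $\Lambda$ so large that $\kappa\Lambda^j-C\sum_{l<j}\Lambda^l\ge2$ for
$1\le j\le m$, and set $\Psi=\sum_l\Lambda^lU_l$. Then
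\[
 \dot\Psi\le-2\sum_j\sigma_j+C'\|h\|+C'\|f\|\,\|\dot z\| .
\]
Since $\|\dot z\|\le\sum_j\sigma_j+\|h\|$, it suffices to shrink the
neighbourhood until $C'\|f\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Let $Z=\{cp:|c|=1\}$ and normalize $\min_ja_j=1$. Near $Z$, Taylor's formula
with integral remainder gives $V=\frac12\ip{B(c,\xi)\xi}{\xi}$, where $B$ is a
smooth, symmetric, positive definite operator on $\M^\perp$. Put
$f=B^{1/2}\xi$. Then $V=\frac12\|f\|^2$ and $g=Df^Tf$. Moreover
$\dot V\le-\kappa V$ as long as the solution stays near $Z$.

(i) Let $P$ be the orthogonal projection onto $\M^\perp$. Take $A=B^{1/2}P$,
with single columns as blocks. Then $A=Df+O(\|f\|)$, and each $A_J$ has the
same rank as the corresponding submatrix of $P$. The solution satisfies the
equation in Lemma~\ref{lem:lyap} with $\|h\|\le CKV$. While it stays near $Z$,
its length is therefore at most
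\[
 \Psi(z_0)+CK\int V\,dt\le C(\eps+K\eps^2).
\]
For small $\eps_0$ this prevents it from leaving the neighbourhood. It has
finite length and $V\to0$, so it converges to a point of $\M$.

(ii) Take $A=Df$, so that $h=0$. The same argument applies once the rank
hypothesis is checked. Near $Z$, the kernel $\mathcal N(z)$ of $Df(z)$ is a
smoothly varying four-dimensional space. It equals $\M$ when $\xi=0$, and it
always contains the translations. Let $\rho_z(F)$ be the rank of the restriction
map $\mathcal N(z)\to\RR^F$. Then
\[
 \rank A_{F^c}(z)=|F^c|-4+\rho_z(F).
\]
By semicontinuity, $\rho_z(F)\ge\rho(F)$ near $Z$. On the other hand
$\rho_z(F)\le\min(|F|,4)$, and $\rho_z(F)\le3$ when $F$ is not mixed. For oblique
$p$, Lemma~\ref{lem:rank} now gives $\rho_z=\rho$.

For agentwise gains, use the agents as blocks. The points $p_j$ are distinct,
so $\rho(F)$ is $0$, $2$ or $4$ according as $F$ consists of the coordinates of
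no agent, one agent or several agents. These values are the largest possible,
and again $\rho_z(F)=\rho(F)$.
\end{proof}

The size is a Lipschitz function of $z$, so the theorem gives the following
lower bound.

\begin{cor}\label{cor:lower}
For each $\lambda\ne1$ there are $\eps_\lambda,\kappa_\lambda>0$ with the
following property. If the size $\lambda$ is reached from an $\eps$-state with
$0<\eps\le\eps_\lambda$, then $p$ is special, the gain is not agentwise, and its
ratio is at least $\kappa_\lambda\eps^{-2}$.
\end{cor}

\section{Scale control under time-invariant gains}

\subsection{Formations with oblique targets}

For an oblique target the reachable sizes can be computed to first order. For a
mixed set $F$ of four coordinates, let $T_F\zeta$ be the unique element of $\M$
that agrees with $\zeta$ on $F$.

\begin{thm}\label{thm:interval}
Let $p$ be oblique and let $z_0=c_0p+\xi_0$ be an $\eps$-state with $\eps$ small.
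Put $\tau_F=\re\big(\bar c_0\,c(T_F\xi_0)\big)$. The sizes reached from $z_0$ by
constant gains form an interval with endpoints
\[
 1+\min_F\tau_F+O(\eps^2)\qquad\text{and}\qquad1+\max_F\tau_F+O(\eps^2),
\]
where $F$ runs over the mixed sets of four coordinates.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:length}(ii) and Lemma~\ref{lem:basic}, the final size is a
continuous function on the connected set of constant gains. Its range is
therefore an interval.

Let $X_0=[p,\ \ii p,\ \one,\ \ii\one]$. Project its columns orthogonally onto
the space $\mathcal N(z)$ of the previous proof, to obtain a basis matrix
$X(z)=X_0+O(\|\xi\|)$. Let $\mathcal P(z)$ and $\mathcal P_0$ be the projections
of Lemma~\ref{lem:jacobi} for $X(z)$ and $X_0$, with $D=\Pi^{-1}$. If $F$ is not
mixed, then $\det X_F(z)$ vanishes identically. If $F$ is mixed, then
$\det X_F(z)=(1+O(\|\xi\|))\det (X_0)_F\ne0$. So the weights and the
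interpolation maps in Lemma~\ref{lem:jacobi} change by $O(\|\xi\|)$, and
\[
 \mathcal P(z)=\mathcal P_0+O(\|\xi\|)\quad\text{uniformly in }\Pi .
\]
Along the solution, $X^TD\dot z=-X^TDf^Tf=0$, so $\mathcal P(z)\dot z=0$. Hence
$\|\mathcal P_0\dot z\|\le C\eps\|\dot z\|$. The length is $O(\eps)$, so the limit
satisfies
\[
 z_\infty=\mathcal P_0z_\infty=\mathcal P_0z_0+O(\eps^2)
 =c_0p+\sum_F\theta_FT_F\xi_0+O(\eps^2).
\]
Its size is $1+\sum_F\theta_F\tau_F+O(\eps^2)$, uniformly in $\Pi$. Finally,
$\theta_F\to1$ when the gain is one on $F$ and tends to infinity on $F^c$.
\end{proof}

\begin{rem}
The numbers $\tau_F$ depend on neither the graph nor the potential. For $c_0=1$,
$\xi_0=\xi$ and $F=\{x_j,x_k,y_l,y_m\}$, solving two linear equations gives
\[
 \tau_F=\frac{\re(p_l-p_m)\,\re(\xi_j-\xi_k)+\im(p_j-p_k)\,\im(\xi_l-\xi_m)}
             {\ip{p_j-p_k}{p_l-p_m}} .
\]
The denominator tends to zero as the two segments become perpendicular.
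\end{rem}

\subsection{Formations with special targets}

Fix a drift pair $(F,v)$ and put $\gamma=c(v)$. Since $\rho(F)=3$, the vectors
of $\M^\perp$ supported on $F$ form a line $\RR w$. Put $\ell(z)=\ip wz$. This
functional vanishes on $\M$ and depends only on $z_F$. For $0\le\mu\le1$, let
$\Pi_\mu$ be the diagonal matrix with entries $\mu$ on $F$ and $1$ on $F^c$.

The next theorem shows that the term $K\eps^2$ in Theorem~\ref{thm:length} and
the exponent in Corollary~\ref{cor:lower} are sharp for every special target
when $q\neq2$.

\begin{thm}\label{thm:special}
Let $p$ be special and $q\ne2$. Fix a unit vector $\zeta\in\M^\perp$ with
$\ell(\zeta)\ne0$. Start from $z_0=c_0p+\eps\zeta$, where $|c_0|=1$ and $\eps>0$,
and use the constant gain $\Pi_{1/K}$, which has ratio $K$.
\begin{itemize}
\item[(i)] For all but finitely many $c_0$ there are $\eps_0,\kappa,C>0$ such
that, whenever $K\eps^2\le\eps_0$, the final size $\lambda$ satisfies
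$|\lambda-1|\ge\kappa K\eps^2-C\eps$.
\item[(ii)] Let $c_0=\pm\gamma$. Fix $\lambda\in(0,1)$ if $q>2$, or
$\lambda\in(1,\infty)$ if $q<2$. For all small enough $\eps$, the size $\lambda$
is reached with some $K\le C_\lambda\eps^{-2}$.
\end{itemize}
\end{thm}

A small gain on $F$ keeps $\ell$ nearly constant for a long time. To second
order, the least potential compatible with a given value of $\ell$ is
$\ell^2/(2Q(c))$, where
\begin{equation}\label{eq:Q}
 Q(c)=\ip{w}{H(c)^{-1}w}
 =|c|^{-q}\max_{0\ne\eta\in\M^\perp}\frac{\ell(c\eta)^2}{\ip{H(1)\eta}{\eta}} .
\end{equation}
The second equality follows from $V(cp+c\eta)=|c|^qV(p+\eta)$. The maximum is a
positive definite quadratic form in $c$. So $Q$ is real-analytic on
$\CC\setminus\{0\}$ and homogeneous of degree $2-q$. The following lemma shows
that the formation moves along $v$ when $Q$ increases in the direction
$\gamma$. We write $\partial_\gamma$ for the derivative with respect to $c$ in
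that direction.

\begin{lem}\label{lem:drift}
Suppose that the segment $\Gamma=\{c_0+s\gamma:0\le s\le L\}$ avoids $0$ and that
$\partial_\gamma Q>0$ on $\Gamma$. Let $\eps=\|\xi(z_0)\|>0$ and $|c(z_0)-c_0|$ be
small enough. Consider the solution of \eqref{eq:sys} with $\Pi=\Pi_\mu$, and
put
\[
 u(t)=\ip{v}{z(t)-z_0}/\|v\|^2 .
\]
Let $T\le\infty$ be the first time at which $u=L$. The solution exists up to
time $T$, and the following statements hold with constants independent of
$\mu\in[0,1]$.
\begin{itemize}
\item[(a)] $\|z(t)-z_0-u(t)v\|\le C\eps$ for $t\le T$.
\item[(b)] $u(t_2)\ge u(t_1)-C\eps^2$ for $t_1\le t_2\le T$.
\item[(c)] If $\mu=0$ and $\ell(z_0)\ne0$, then $T<\infty$.
\item[(d)] If $\mu>0$ and $T=\infty$, then the solution converges to a point of
$\M$ of positive size, and
$u(\infty)\ge\kappa|\ell(z_0)|^3/(\mu\eps)-C\eps^2$.
\end{itemize}
\end{lem}

\begin{proof}
Choose a compact neighbourhood $\Gamma'$ of $\Gamma$ that avoids $0$ and on
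which $\partial_\gamma Q>0$. We first work up to the earlier of $T$ and the exit
of $c$ from $\Gamma'$. Since $V$ does not increase, $\|\xi\|\le C\eps$ on this
interval. Since $v_F=0$,
\[
 \|v\|^2\dot u=-\ip vg=-\tfrac12\ip{\partial_\gamma H(c)\,\xi}{\xi}+O(\|\xi\|^3).
\]
If $(H(c)\xi)_{F^c}=0$, then $H(c)\xi$ is a vector of $\M^\perp$ supported on
$F$. In that case $\xi=\alpha H(c)^{-1}w$ for a real $\alpha$, and the quadratic
term above equals $\frac12\alpha^2\partial_\gamma Q(c)$, which is positive for
$\xi\ne0$. By compactness of $\Gamma'$ and of the unit sphere (the argument of
Finsler's lemma), there are $C,\kappa>0$ such that
\[
 -\tfrac12\ip{\partial_\gamma H(c)\,\xi}{\xi}+C\|(H(c)\xi)_{F^c}\|^2\ge\kappa\|\xi\|^2
 \qquad(c\in\Gamma',\ \xi\in\M^\perp).
\]
Now $\|(H(c)\xi)_{F^c}\|^2=\|g_{F^c}\|^2+O(\|\xi\|^3)$ and
$\|g_{F^c}\|^2\le-\dot V$. For small $\eps$ we obtain
\begin{equation}\label{eq:drift}
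 \dot u\ge\kappa V+C\dot V .
\end{equation}
Integrating gives (b).

Next, $-\dot V\ge\mu\|g\|^2\ge\|g\|\,\|\dot z_F\|$. By \eqref{eq:taylor}, the
total variation of $z_F$ is therefore at most $C\eps$. The linear map
$\eta\mapsto(\eta_F,\xi(\eta),\ip v\eta)$ is injective, because the elements of
$\M$ that vanish on $F$ are the real multiples of $v$. Applying it to
$\eta=z-z_0-uv$ gives (a). Since $-C\eps^2\le u\le L$, statement (a) keeps $c$ in
the interior of $\Gamma'$. So there is no exit before time $T$.

Finally, $|\dot\ell|\le C\mu\eps$ and $V\ge\kappa\ell^2$. If $\mu=0$ and
$\ell(z_0)\ne0$, then $V$ is bounded below by a positive number, and
\eqref{eq:drift} gives (c). If $\mu>0$ and $T=\infty$, then $V$ and $\dot z$
decay exponentially, so the solution converges to a point of $\M$ with
$c\in\Gamma'$. Moreover $|\ell|\ge\frac12|\ell(z_0)|$ for a time of at least
$\kappa|\ell(z_0)|/(\mu\eps)$. Integrating \eqref{eq:drift} gives (d).
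\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
(i) On the unit circle, $\partial_\gamma Q$ is real-analytic, and its value at
$\gamma$ is $(2-q)Q(\gamma)\ne0$. Exclude its finitely many zeros and the points
$\pm\ii\gamma$. Replacing $v$ by $-v$ if necessary, we may apply
Lemma~\ref{lem:drift} to a short segment starting at $c_0$. If $K\eps^2$ is
small, Theorem~\ref{thm:length}(i) shows that $T=\infty$ and that $|u(\infty)|$
is small. By (d) and (a),
\begin{equation}\label{eq:uinf}
 u(\infty)\ge\kappa K\eps^2-C\eps^2,\qquad
 c(z_\infty)=c_0+u(\infty)\gamma+O(\eps).
\end{equation}
Since $c_0\ne\pm\ii\gamma$, we have $\big||c_0+u\gamma|-1\big|\ge\kappa|u|$ for
small $u$. This proves (i).

(ii) If $q>2$, choose the sign of $v$ so that $\gamma=-c_0$. Then
$Q(c_0+s\gamma)=(1-s)^{2-q}Q(c_0)$ has positive derivative for $0\le s<1$. If
$q<2$, choose $\gamma=c_0$. Then $Q(c_0+s\gamma)=(1+s)^{2-q}Q(c_0)$ has positive
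derivative for all $s\ge0$. In either case we can choose $0<L'<L$ such that
Lemma~\ref{lem:drift} applies with length $L$ and $\lambda$ lies strictly between
$1$ and $|c_0+L'\gamma|$.

Fix a small $\eps$. Let $\mathcal K$ be the set of $K\ge1$ for which $T=\infty$
and $u(\infty)\le L'$. It contains $1$ by Lemma~\ref{lem:basic}. The estimates
\eqref{eq:uinf} hold on $\mathcal K$, so $\mathcal K$ is bounded by
$C_\lambda\eps^{-2}$. By (b), for $K\in\mathcal K$ we have
\begin{equation}\label{eq:margin}
 \sup_tu(t)\le L'+C\eps^2<L .
\end{equation}
Continuous dependence on finite time intervals shows that $T=\infty$ also at
any limit point of $\mathcal K$. By (d) and Lemma~\ref{lem:basic}, $\mathcal K$
is closed.

Let $[1,K^*]$ be the component of $\mathcal K$ containing $1$. If $u(\infty)<L'$
at $K^*$, then \eqref{eq:margin} and Lemma~\ref{lem:basic} would put all slightly
larger $K$ in $\mathcal K$. So $u(\infty)=L'$ at $K^*$. The final size is
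continuous on $[1,K^*]$, and its values at the endpoints are $1+O(\eps)$ and
$|c_0+L'\gamma|+O(\eps)$. It therefore takes the value $\lambda$.
\end{proof}

\begin{rem}
The condition $q\ne2$ cannot be dropped. For $V=\frac12\|\xi\|^2$ the matrix $Df$
is constant, and Lemma~\ref{lem:lyap} bounds the length by $C\eps$ for every
target.
\end{rem}

\subsection{Limits on the controllability of the formation system}

For the law of \cite{HYW}, Theorem~\ref{thm:special} lets a special formation
shrink by any factor. The next theorem shows that no formation can be enlarged
at will by a constant gain. It does not require a small initial error.

\begin{thm}\label{thm:ceiling}
Let $q>2$. There is $C$, depending only on $p$ and $V$, such that every size
$\lambda$ reached from any $z_0\in\D$ by a constant gain satisfies
\[
 \lambda\le C\max\big\{|c(z_0)|,\ V(z_0)^{1/q}\big\}.
\]
\end{thm}

\begin{proof}
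Let $\mathcal P_0$ be the projection of Lemma~\ref{lem:jacobi} for
$X_0=[p,\ \ii p,\ \one,\ \ii\one]$ and $D=\Pi^{-1}$. Put $\chi=c(\mathcal P_0z)$,
regarded as a vector of $\RR^2$. The uniform bound on $\mathcal P_0$ gives
$|\chi-c|\le C\|\xi\|$. Since $g$ is orthogonal to the translations,
\[
 \dot\chi=-E\hat g,\qquad \hat g=(\ip gp,\ip g{\ii p}),
\]
where $E$ is the leading $2\times2$ block of $(X_0^TDX_0)^{-1}$. This block is
constant, symmetric and positive definite.

The vector $\hat g$ is the gradient of $c\mapsto|c|^qV(p+\xi/c)$. Differentiate
this function in the radial and angular directions, and use the fact that
$V(p+\eta)$, for $\eta\in\M^\perp$, is a positive definite quadratic form up to
third-order terms. In the cone $\|\xi\|\le\delta|c|$ this gives
\[
 \ip{\hat g}{c}=(q-2+O(\delta))V,\qquad |\hat g|\,|c|\le CV .
\]
We may therefore fix $\delta>0$ and $\kappa\in(0,1]$, independent of $\Pi$, such
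that in this cone
\begin{equation}\label{eq:acute}
 \tfrac12|c|\le|\chi|\le2|c|,\qquad\ip{\hat g}{\chi}\ge\kappa|\hat g|\,|\chi| .
\end{equation}

Consider a solution that reaches $\lambda$. Let $t_0\ge0$ be the least time
from which it remains in the cone. Either $t_0=0$, or $\|\xi\|=\delta|c|$ at
$t_0$. In the second case \eqref{eq:cone} gives
$|c(z(t_0))|^q\le CV(z(t_0))\le CV(z_0)$. It is thus enough to bound
$|\chi(t)|$, for $t\ge t_0$, by a constant multiple of $m=|\chi(t_0)|$.

Use an orthonormal eigenbasis of $E$, with eigenvalues $E_1\ge E_2$. By
\eqref{eq:acute},
\[
 \frac{d}{dt}\Big(\frac{E_2}{E_1}\chi_1^2+\chi_2^2\Big)=-2E_2\ip{\hat g}\chi\le0 ,
\]
so $|\chi_2|\le m$. Whenever $|\chi_1|\ge m/\kappa$, we have
$|\chi_2|\le\kappa|\chi|$, and hence
\[
 \chi_1\hat g_1\ge\kappa|\hat g|\,|\chi|-|\hat g|\,|\chi_2|\ge0 .
\]
At such times $|\chi_1|$ does not increase. Consequently $|\chi_1|\le m/\kappa$
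and $|\chi|\le2m/\kappa$ for all $t\ge t_0$.
\end{proof}

\begin{cor}\label{cor:false}
For the potential \eqref{eq:HYW} of an infinitesimally rigid target, there is no
initial state from which constant gains reach every size. In particular, the
conclusion of \cite[Theorem~5.4]{HYW} fails at every initial state.
\end{cor}

\section{Scale control under time-varying gains}

By Corollaries~\ref{cor:lower} and~\ref{cor:false}, the law of \cite{HYW} can
reach every size from arbitrarily small errors only if the target is special
and the gain varies in time. We now give a formation for which it does. Up to
the translation in Assumption~\ref{as:p}, let
\begin{equation}\label{eq:hex}
 p=(-1,\ e^{2\pi\ii/3},\ e^{\pi\ii/3},\ 1),\qquad E(G)=\{12,\,34,\,23,\,13,\,24\}.
\end{equation}
This is half of a regular hexagon, with all pairs joined except the diameter.
It consists of two nondegenerate triangles with a common edge, so it is
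minimally and infinitesimally rigid.

\begin{thm}\label{thm:hex}
For the target \eqref{eq:hex} and the potential \eqref{eq:HYW}, there is
$\delta>0$ with the following property. From every $z_0$ with
$0<\|\xi(z_0)\|<\delta|c(z_0)|$, every size in $(0,\infty)$ is reached by a
positive, piecewise constant gain with finitely many switches.
\end{thm}

Call a directed segment in $\CC\setminus\{0\}$ \emph{admissible} if it satisfies
the hypothesis of Lemma~\ref{lem:drift} for some drift pair. The proof of the
theorem uses two lemmas. The first shows that admissible segments lead to every
size. The second shows that the condition $\ell\ne0$ can be arranged before each
segment.

\begin{lem}\label{lem:path}
In the setting of Theorem~\ref{thm:hex}, for every $c_*\ne0$ and $\lambda'>0$
there is a path of finitely many admissible segments from $c_*$ to a point of
modulus $\lambda'$.
\end{lem}

\begin{proof}
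The segments $p_1p_2$ and $p_2p_4$ are perpendicular. They give a drift pair
with $F=\{y_1,y_2,x_2,x_4\}$ and $\gamma=e^{-\pi\ii/3}$. The complex linear
functional
\[
 \phi(\zeta)=\phi_1(\zeta)+\ii\phi_2(\zeta)
 =\frac{\zeta_4-\zeta_2}{p_4-p_2}-\frac{\zeta_2-\zeta_1}{p_2-p_1}
\]
vanishes on $\M$, and we may take
$\ell(z)=\im(\phi(z)/\gamma)=(x_4-x_2)/\sqrt3-(y_2-y_1)$.

We first express $\phi_1$ and $\phi_2$ in terms of the edges. Put
$d_{jk}=\ip{p_j-p_k}{\zeta_j-\zeta_k}$. Since $|p_2-p_1|=1$ and
$p_4-p_2=-\ii\sqrt3\,(p_2-p_1)$,
\[
 \phi_1=\tfrac13d_{24}-d_{12},\qquad\sqrt3\,\phi_2=d_{14}-d_{12}-d_{24}.
\]
The points of $p$ have the affine dependence $t=(-1,2,-2,1)$. Hence
$\sum_{j<k}t_jt_kd_{jk}=0$, that is,
$d_{14}=2d_{13}+2d_{24}-2d_{12}-2d_{34}-4d_{23}$. With the edges ordered as in
\eqref{eq:hex} and $d=R(p)\zeta$, we obtain $\phi_j=\omega_j^Td$, where
\[
 \omega_1=(-1,0,0,0,\tfrac13),\qquad\omega_2=\tfrac1{\sqrt3}(-3,-2,-4,2,1).
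\]
Both vectors are orthogonal to $\bar S=(1,1,1,3,3)$. Moreover
\[
 R(p)^T\bar S=(-5-2\sqrt3\,\ii,\ -5+2\sqrt3\,\ii,\ 5+2\sqrt3\,\ii,\ 5-2\sqrt3\,\ii),
 \qquad\nu=(6,6,10,21,21).
\]
As $\zeta$ ranges over $\M^\perp$, the vector inside the norm in \eqref{eq:hess}
ranges over $\nu^\perp$, and its inner product with $\omega_j$ is $\phi_j$. So
the Gram matrix of $\phi_1,\phi_2$ in the inner product dual to $H(1)$ has
entries $m_{jk}=\omega_j^T\omega_k-(\omega_j^T\nu)(\omega_k^T\nu)/\|\nu\|^2$.
Explicitly,
\[
 m_{11}=\frac{10}9-\frac1{1054},\qquad
 m_{12}=\frac1{\sqrt3}\Big(\frac{10}3+\frac7{1054}\Big),\qquad
 m_{22}=\frac13\Big(34-\frac{49}{1054}\Big).
\]
In particular $0<m_{11}<2$, $0<m_{12}<2$ and $m_{22}>11$.

Write $c/\gamma=\alpha+\ii\beta$, so that $\partial_\gamma=\partial/\partial\alpha$.
By \eqref{eq:Q},
\[
 Q=\frac{m_{11}\beta^2+2m_{12}\alpha\beta+m_{22}\alpha^2}{(\alpha^2+\beta^2)^2}.
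\]
With $\psi=\arg(c/\gamma)$, differentiation gives
\[
 -\tfrac12|c|^3\,\partial_\gamma Q
 =m_{11}\sin\psi\sin2\psi+m_{12}\sin3\psi+m_{22}\cos\psi\cos2\psi .
\]
For $|\psi|\le\pi/5$ the first term is nonnegative and
$\cos\psi\cos2\psi\ge\cos\frac\pi5\cos\frac{2\pi}5=\frac14$. The right side then
exceeds $\frac{11}4-2>0$, so $Q$ increases in the direction $-\gamma$. At
$\psi=\pi/3$, which is the positive real axis in the $c$-plane, the right side
is $(3m_{11}-m_{22})/4<0$. There $Q$ increases in the direction $\gamma$.

The maps $z\mapsto\ii z$ and $z\mapsto-(\bar z_4,\bar z_3,\bar z_2,\bar z_1)$
permute the coordinates up to sign and preserve $V$ and $\M$. They act on $c$ by
$c\mapsto\ii c$ and $c\mapsto\bar c$. So these two maps of the $c$-plane preserve
admissibility, and we obtain two families of admissible segments:
\begin{itemize}
\item[(A)] segments with direction $-e^{\ii\vartheta}$ in the sector
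$|\arg c-\vartheta|\le\pi/5$, for $\vartheta=\pm\pi/6$ and $\vartheta=\pm\pi/3$;
\item[(B)] segments with direction $e^{\pi\ii/3}$ or $e^{-\pi\ii/3}$ in a narrow
sector around the positive real axis.
\end{itemize}

By the same symmetries we may assume $0\le\arg c_*\le\pi/4$. If the argument
exceeds $2\pi/15$, a segment of type (A) with $\vartheta=\pi/3$ lowers it to
$2\pi/15$. As $2\pi/15<\pi/6$, a segment of type (A) with $\vartheta=\pi/6$ then
lowers it to zero. From a point $c>0$, for all sufficiently small $h/c$, two
segments of length $h$ with directions $e^{\pm\pi\ii/3}$ lead to $c+h$ by (B).
Two segments of length $h$ with directions $-e^{\pm\pi\ii/6}$ lead to
$c-\sqrt3\,h$ by (A). Finitely many such steps lead to $\lambda'$.
\end{proof}

\begin{lem}\label{lem:kick}
Let $c(z)$ lie in a compact subset of $\CC\setminus\{0\}$, and let $\xi(z)$ be
nonzero and small enough. For any nonzero linear functional $\ell$, a point with
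$\ell\ne0$ can be reached from $z$ by finitely many arbitrarily short moves. In
each move one diagonal entry of $\Pi$ is $1$ and the others are $0$.
\end{lem}

\begin{proof}
We first show that for each nonempty proper set $J$ of coordinates, the block of
$H(c)$ with rows $J$ and columns $J^c$ is nonzero. Otherwise $\M=\ker H(c)$ would
be preserved by setting the coordinates outside $J$ to zero. Since $p$ is not
collinear, an element of $\M$ whose $x$-coordinates all vanish, or whose
$y$-coordinates all vanish, is a translation. Applying the operation to $\one$
and $\ii\one$ shows that $J$ is the set of all $x$-coordinates or the set of all
$y$-coordinates. Applying it to $p$ then shows that $p$ is collinear, a
contradiction. By continuity, the same blocks of $\nabla^2V(z)$ are nonzero when
$\xi$ is small.

The support $J$ of $g(z)$ is nonempty by \eqref{eq:taylor}. If it is proper,
choose $j\in J$ and $k\notin J$ with $\partial_j\partial_kV(z)\ne0$. A short move of
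coordinate $j$ makes $g_k$ nonzero and keeps the entries in $J$ nonzero.
Repeating this, we reach a point where no entry of $g$ vanishes. If $\ell=0$
there, make one short move of a coordinate on which $\ell$ depends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hex}]
By Lemma~\ref{lem:basic} and homogeneity, there is $\delta>0$ such that the
solution with the identity gain converges, from each $z_0$ in the statement, to
a point of $\M$ with $c=c_*\ne0$. Let $\lambda$ be the desired size. We may assume
$\lambda\ne|c_*|$. Choose $\lambda'>0$ so that $\lambda$ lies strictly between
$|c_*|$ and $\lambda'$, and fix the path given by Lemma~\ref{lem:path}. The
constants below depend on this path.

Use the identity gain until $|c-c_*|+\|\xi\|\le\eps$, where $\eps>0$ is as small as
we wish. The error $\xi$ cannot vanish in finite time, either now or in the
subsequent moves, because the copies of $p$ are equilibria for every diagonal
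matrix. For each segment of the path in turn, use Lemma~\ref{lem:kick} to make
the corresponding functional $\ell$ nonzero, and then apply the corresponding
$\Pi_0$. By Lemma~\ref{lem:drift}, the segment is traversed in finite time, up to
an error $O(\eps)$.

We obtain a piecewise constant schedule on a finite interval $[t_1,t_2]$. During
this interval $\|\xi\|=O(\eps)$, and $c$ stays within $O(\eps)$ of the path. The
sizes at $t_1$ and $t_2$ are $|c_*|+O(\eps)$ and $\lambda'+O(\eps)$. Replace the
zero diagonal entries of the schedule by a small positive number. By continuous
dependence on a finite interval, all these estimates persist.

For $t\in[t_1,t_2]$, follow the schedule up to time $t$ and use the identity gain
afterwards. By Lemma~\ref{lem:basic}, the final size is a continuous function of
$t$ and equals $|c(z(t))|+O(\eps)$. For small $\eps$ its values at $t_1$ and $t_2$
lie on opposite sides of $\lambda$, so it takes the value $\lambda$.
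\end{proof}

\begin{rem}
The potential decreases throughout this construction, even when the formation
grows by an arbitrarily large factor. The theorem gives no bound on the time or
on the gain ratio that it uses.
\end{rem}

\section{Examples}

\subsection{Triangles}

A triangle is special exactly when it has a right angle. In particular, the
equilateral triangle used for target localization in \cite{HYW} is oblique. From
an $\eps$-state, no gain changes its size by more than $O(\eps)$.

The right isosceles triangle illustrates the mechanism of
Theorem~\ref{thm:special}. Take $z=(0,\ u+\ii\eps,\ \ii u)$ and hold $x_1$, $y_1$,
$y_2$ and $x_3$ fixed. The two free coordinates can change $u$, but they cannot
restore the right angle. The defect in the Pythagorean relation is
$r_{12}+r_{13}-r_{23}=\eps u$, which is reduced by shrinking. The error in the
angle is about $\eps/u$, which is reduced by growing. These are the two
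directions of drift proved in Theorem~\ref{thm:special}(ii), for $q=4$ and $q=0$
respectively.

\subsection{Regular polygons}

No three vertices of a regular $n$-gon are collinear, and the directions of its
chords are $n$ equally spaced directions modulo $\pi$. It is therefore special
exactly when $n$ is even. For every potential satisfying
Assumption~\ref{as:V} with $q\ne2$, diagonal gains can produce a fixed change of
size from arbitrarily small errors when $n$ is even, and cannot when $n$ is odd.

\section{Conclusions and Future Works}

For a nondegenerate homogeneous shape potential of degree other than two,
diagonal gains can produce a fixed change of size from arbitrarily small errors
exactly when the target has three collinear agents or two perpendicular
segments. For these targets a gain ratio of order $\eps^{-2}$ is necessary, and
it is sufficient from suitable initial states. For the law of \cite{HYW},
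constant gains never reach all sizes, whereas switched gains do so near the
half hexagon.

We have not determined which other special targets have the property in
Theorem~\ref{thm:hex}, nor the least number of switches needed to enlarge a
formation by a given factor. All results here are planar. In space the similar
copies of a target no longer form a linear subspace, and the corresponding
classification of targets remains open.

\end{document}
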